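# On the Duration of Ascending Vickrey Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a submodularity condition on coalition values, the primal-dual auction of de Vries, Schummer, and Vohra ends at Vickrey–Clarke–Groves payments. With $n$ bidders, integer valuations, and highest final price at most $h$, it can take $(n-1)h$ price adjustments. We determine how far this can be improved, under the same condition, by any ascending auction that starts at zero prices, collects demand reports, and charges its final prices. The optimal worst-case duration, over all sets of objects, is $\Theta(h\min\{h,\log n\})$. It is asymptotic to $h\ln n$ when $n$ and $h/\ln n$ both tend to infinity, and it is exactly $h(h+1)/2$ when $n\ge 7\,h!$.

The upper bounds come from a new auction with unit increments. The lower bounds allow personalized bundle prices and increments of any size. For auctions that raise each bundle price by at most one per round, the lower bound persists under gross substitutes, up to a factor $O(\log\log n)$. If large increments are combined with intra-round bids, the optimal worst-case duration under the submodularity condition falls to exactly $h$.

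**Keywords:** Vickrey auctions, ascending auctions, combinatorial auctions, submodularity, number of rounds, lower bounds

## 1 Introduction

The length of an English auction depends on how far the price must rise. If values are integers and the object sells for $h$, then $h$ unit increments are enough, however many bidders take part. For heterogeneous objects, de Vries, Schummer, and Vohra (2007) generalize the English auction by a Primal-Dual (PD) auction. Its personalized bundle prices ascend, bidders pay the final prices, and the outcome is that of the Vickrey–Clarke–Groves (VCG) mechanism whenever coalition values are submodular.

The PD auction does not inherit the speed of the English auction. In each round it raises prices only for one "minimally undersupplied" set of bidders. It may therefore make $(n-1)h$ adjustments although no price ever exceeds $h$. We ask how much of this delay is unavoidable.

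### Raising Many Prices at Once

For item prices, the corresponding delay can be removed entirely. Demange et al. (1986) raise the prices of a minimal overdemanded set of objects. If a suitable larger set is used, the number of adjustments equals the highest final price (Andersson and Erlanson, 2013; Murota et al., 2016). The same holds for Walrasian prices under gross substitutes; see Murota et al. (2016) and Murota and Shioura (2026).

Minimally undersupplied sets were introduced as the analogue of minimal overdemanded sets, so one might expect a similar acceleration of the PD auction. We show that the factor $n$ can be reduced to order $\min\{h,\log n\}$, and no further. The obstacle is that a bidder's surplus cannot be reduced while he might still be entitled to his favorite bundle for free. Ruling this out can require a long contest among other bidders, who may themselves have had to wait. Table 1 summarizes the results.

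| Environment | Auction | Adjustments (worst case) | Source |
|---|---|---|---|
| Gross substitutes | Item prices, Walrasian payments | Highest final item price | Murota et al. (2016) |
| Submodularity | PD auction | $(n-1)h$ | de Vries et al. (2007); Section 2 |
| Submodularity | Fastest ascending Vickrey auction | $\Theta(h\min\{h,\log n\})$ | Theorem 3 |
| Gross substitutes | Fastest one with unit increments | The same, up to $O(\log\log n)$ | Theorem 4 |
| Submodularity | Fastest one with intra-round bids | $h$ | Theorem 5 |

*Table 1: Duration of ascending auctions with integer valuations.*

### Other Limits of Ascending Auctions

Gul and Stacchetti (2000) and Blumrosen and Nisan (2010) show that certain outcomes cannot be reached when the form of prices is restricted. Theorem 7 of de Vries et al. shows that, without substitutability, unrestricted prices can fail too. We borrow from that proof the idea of comparing valuations that the auction cannot yet tell apart. Here it is applied repeatedly, on a domain where the VCG outcome can be reached. We know of no earlier lower bound on duration for this domain, with unrestricted prices and reports of entire demand sets, that grows with the number of bidders.

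Ausubel (2006), Mishra and Parkes (2007), Baranov (2018), and Lahaie and Lubin (2025) obtain VCG outcomes with payments that may differ from the final prices. Our lower bounds do not apply to such formats. As Section 5 shows, they measure the time lost by insisting that quoted prices be actual payments.

## 2 Ascending Auctions and Their Duration

The bidders are $N=\{1,\dots,n\}$, with $n\ge2$, and the objects form a finite set $G$. Each valuation $v_j:2^G\to\mathbb Z_{\ge0}$ is non-decreasing with $v_j(\emptyset)=0$, and payoffs are quasi-linear. An assignment $\mu$ gives the bidders disjoint bundles. For $M\subseteq N$ let $V(M)=\max_\mu\sum_{j\in M}v_j(\mu_j)$.

We call a profile $v$ **submodular** if $V$ is a submodular function of $M$. This is the hypothesis under which the PD auction yields VCG payments (de Vries et al., Theorem 4). It holds whenever all valuations satisfy gross substitutes (Ausubel and Milgrom, 2002, Theorem 11).

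It is convenient to work with losses. Define

$$\ell_j(S)=v_j(G)-v_j(S),\qquad C(M)=\min_\mu\sum_{j\in M}\ell_j(\mu_j)=\sum_{j\in M}v_j(G)-V(M).$$

The function $C$ is non-decreasing and vanishes when $|M|\le1$. For $j\in M$ write $\partial_j(M)=C(M)-C(M\setminus j)$. The profile is submodular exactly when $C$ is supermodular, that is, when each $\partial_j(M)$ is non-decreasing in $M$. In that case

$$C(M)-C(M\setminus R)\le\sum_{j\in R}\partial_j(M)\qquad\text{for }R\subseteq M.\tag{1}$$

For distinct $i,j\in M$ we also have the identity

$$\partial_j(M)-\partial_j(M\setminus i)=\partial_i(M)-\partial_i(M\setminus j).\tag{2}$$

Put $d_j^*=\partial_j(N)$. Bidder $j$'s VCG payoff is $V(N)-V(N\setminus j)=v_j(G)-d_j^*$. At an efficient assignment $\mu$ he therefore pays $d_j^*-\ell_j(\mu_j)$.

The **level** of a coalition is $L(M)=\max_{j\in M}\partial_j(M)$, with $L(\emptyset)=0$. The **height** of the profile is $L(N)=\max_j d^*_j$. On a submodular profile the PD auction ends at prices $(d_j^*-\ell_j(S))^+$, so the height is its highest final price. For a vector $x$ we write $x(M)=\sum_{j\in M}x_j$.

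**Definition 1** An **ascending auction** starts with prices $p_j^0(S)=0$. In round $t=0,1,\dots$, each bidder reports his entire demand set, $\arg\max_S[v_j(S)-p_j^t(S)]$. As a function of the reports so far, the auction either announces real prices $p^{t+1}\ge p^t$ or stops. On stopping, it chooses an assignment of demanded bundles and charges their current prices. Its **duration** is the number of adjustments made, that is, the index of the last round.

The auction is **Vickrey** on a set of profiles if, on each of them, it stops with an efficient assignment and VCG payments. It has **unit increments** if always $p_j^{t+1}(S)\le p_j^t(S)+1$.

Reports are taken to be sincere. For an integer $h\ge1$, let $T(n,h)$ be the least $t$ such that, for every $G$, some ascending auction is Vickrey with duration at most $t$ on all submodular profiles of height at most $h$.

Each PD adjustment lowers the dual objective by exactly one (de Vries et al., Definition 3), from $\sum_jv_j(G)$ to $V(N)$. Every PD auction thus has duration $C(N)\le(n-1)h$. Equality holds for a single object that everyone values at $h$.

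Define bidder $j$'s **concession** in round $t$ as the surplus he has given up:

$$c_j^t=\min_S\,[\ell_j(S)+p_j^t(S)].$$

The minimizers are his demanded bundles. In a Vickrey auction, $c_j^t$ starts at zero, never decreases, and ends at $d_j^*$.

**Lemma 1** *Suppose an auction reaches round $t$ on $v$, with concessions $c^t$. Let $v'$ be a profile such that, for all $j$ and $S$, the losses $\ell_j(S)$ and $\ell'_j(S)$ are equal or both exceed $c_j^t$. Then the reports on $v$ and $v'$ agree through round $t$, and so does the auction's next move.*

**Proof** Suppose prices agree in a round $s\le t$. A bundle on which the losses differ has loss plus price above $c_j^s$ in both profiles. Hence the demand sets agree, and induction on $s$ completes the proof. ∎

A first consequence is

$$T(n,h)\ge h.\tag{3}$$

To see this, sell one object to bidders with values $(h,h,0,\dots,0)$. Suppose $c^t_1,c^t_2\le t<h$. The auction cannot stop. By Lemma 1 it makes the same move as for the values $(h,t+1,0,\dots,0)$, where $d^*_1=t+1$. Hence $c_1^{t+1}\le t+1$, and symmetrically $c_2^{t+1}\le t+1$.

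## 3 The Parallel Auction

We keep the prices of the PD auction and change the rule that decides whose prices rise.

### 3.1 Dispensable Bidders

The state is an integer vector $d\ge0$, and prices are $p_j(S)=(d_j-\ell_j(S))^+$. Bidder $j$'s concession is then $d_j$, and he demands the bundles with $\ell_j(S)\le d_j$. Raising $d_j$ by one means adding one to the price of each bundle he demands.

The auctioneer can read off the loss $d_j-p_j(S)$ of every demanded bundle. All other losses are at least $d_j+1$. So for each $x$ with $0\le x\le d+\mathbf 1$ she can compute

$$F_x(M)=\min_\mu\sum_{j\in M}\min\{\ell_j(\mu_j),x_j\}=\min_{R\subseteq M}\,[C(M\setminus R)+x(R)].\tag{4}$$

This quantity is non-decreasing in $x$ and in $M$, and is at most $C(M)$.

Call a minimizer $R$ in (4) a **losing set** for $(x,M)$. The name reflects the seller's problem. Her maximal revenue from $M$ at state $x$ is $x(M)-F_x(M)$, and she can earn it without serving $R$.

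**Definition 2** Bidder $j$ is **dispensable** at $d$ if he belongs to a losing set for some $(x,M)$, where $x$ is integral, $d\le x\le d+\mathbf 1$, and $x_j=d_j+1$.

**Definition 3** The **Parallel Auction** proceeds as follows.

1. Start at $d=0$.
2. Collect the demand sets and find the set $U$ of dispensable bidders.
3. If $U\ne\emptyset$, raise $d_j$ by one for every $j\in U$ and return to Step 2.
4. Otherwise choose an assignment of demanded bundles with the least total loss, and charge current prices.

To measure progress, define the **gap** of a coalition as $g_d(M)=C(M)-F_d(M)$. It is a non-negative integer. On a submodular profile, (1) and (4) give

$$g_d(M)=0\iff d_j\ge\partial_j(M)\ \text{ for all }j\in M.\tag{5}$$

The next lemma shows that all gaps shrink geometrically. The estimate resembles the analysis of greedy covering algorithms (Wolsey, 1982).

**Lemma 2** *Let the profile be submodular with height at most $h$. Let $U$ be the set of dispensable bidders at $d\le d^*$, and let $d'=d+\mathbf 1_U$. Then $d'\le d^*$, and $g_{d'}(M)\le(1-1/h)\,g_d(M)$ for every $M\subseteq N$.*

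**Proof** Suppose $j$ lies in a losing set $R$ for $(x,M)$. Comparing $R$ with $R\setminus j$ gives $x_j\le\partial_j((M\setminus R)\cup j)\le d_j^*$. Hence $d'\le d^*$.

Now fix $M$. We claim that some losing set for $(d',M)$ is contained in $U$. Choose $Q\subseteq M\setminus U$ maximal such that some losing set $R$ for $(d',M)$ avoids $Q$. Put $x=d'+\mathbf 1_Q$. The losing sets for $(x,M)$ are exactly those for $(d',M)$ that avoid $Q$.

Suppose $j\in R\setminus U$. By the maximality of $Q$, every losing set for $(x,M)$ contains $j$. By integrality, a set omitting $j$ has value in (4) at least one more than that of $R$. So $R$ remains losing when $x_j$ rises from $d_j$ to $d_j+1$. Then $j$ is dispensable, a contradiction.

Thus $R\subseteq U$. Using $R$ in (4) at $d$ gives $g_d(M)-g_{d'}(M)\ge|R|$. Since $d'_j\ge1$ on $R$, inequality (1) gives

$$g_{d'}(M)=C(M)-C(M\setminus R)-d'(R)\le(h-1)|R|.$$

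Therefore $g_{d'}(M)\le(h-1)(g_d(M)-g_{d'}(M))$, which is the desired bound. ∎

**Theorem 1** *The Parallel Auction has unit increments and is Vickrey on all submodular profiles. On those of height at most $h$, its duration is at most*

$$\min\left\{h\sum_{s=1}^{n-1}\frac1s,\ \ \frac{h(h+1)}2\right\}.$$

**Proof** By Lemma 2, $d\le d^*$ throughout, and $U=\emptyset$ once $d=d^*$. Conversely, if $U=\emptyset$ then $d'=d$, so the lemma forces $g_d(N)=0$, and (5) gives $d=d^*$.

Any efficient $\mu$ satisfies $C(N)\ge\ell_j(\mu_j)+C(N\setminus j)$, so its bundles are demanded at $d^*$. Step 4 therefore selects an efficient assignment and charges the VCG payments.

For the first bound, let $\Psi(g)=\sum_{s=1}^g1/\lceil s/h\rceil$. An adjustment lowers $g=g_d(N)$ by at least $\lceil g/h\rceil$, and so lowers $\Psi(g)$ by at least one. Initially $g=C(N)\le(n-1)h$, and $\Psi((n-1)h)=h\sum_{s=1}^{n-1}1/s$.

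For the second bound, we show that every coalition of level at most $s$ has zero gap within $s(s+1)/2$ adjustments. For $s=0$ this follows from (5).

Let $s\ge1$, $L(M)\le s$, and $j\in M$. Choose a minimal $K\subseteq M$ that contains $j$ and has $\partial_j(K)=\partial_j(M)$. For each $i\in K\setminus j$ we have $\partial_j(K\setminus i)<\partial_j(K)$. By (2), $\partial_i(K\setminus j)<\partial_i(K)\le s$. Hence $L(K\setminus j)\le s-1$.

By induction, within $s(s-1)/2$ adjustments we have $F_d(K)\ge F_d(K\setminus j)=C(K\setminus j)$. At that point $g_d(K)\le\partial_j(K)\le s$. Each adjustment reduces a positive gap, so $g_d(K)=0$ within $s$ more adjustments. Then $d_j\ge\partial_j(K)=\partial_j(M)$. Since $j\in M$ was arbitrary, (5) completes the induction. ∎

### 3.2 An Example

There are two copies of good $a$ and two of good $b$. Bidders 1 and 2 each want one object, and value $a$ at 2 and $b$ at 1. Bidders 3 and 4 each want one copy of $a$, worth 2. Bidder 5 values each copy of $b$ at 1. All VCG payoffs are zero, and the height is 2. Every PD auction makes four adjustments, while the Parallel Auction makes three.

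| Round | State $d$ | Dispensable bidders |
|---|---|---|
| 0 | $(0,0,0,0,0)$ | 1, 2, 3, 4 |
| 1 | $(1,1,1,1,0)$ | 1, 2, 3, 4, 5 |
| 2 | $(2,2,2,2,1)$ | 5 |
| 3 | $(2,2,2,2,2)$ | none |

*Table 2: The Parallel Auction in a five-bidder example.*

Bidder 5 has to wait in round 0. The reports in that round would be the same if Bidders 3 and 4 valued $a$ at 1. In that case he would be owed both copies of $b$ for free.

## 4 Necessity of Delay

Two things must be added to the example to obtain a lower bound for all auctions. First, we need a long sequence of groups, each waiting for the previous one, without making the height large. Second, we must prevent the auctioneer from making up lost time with large increments.

### 4.1 Arbitrary Increments

We describe valuations by tables. Let $W=h+1$. A **table** consists of a finite set of **plans** $\lambda$, each with a vector $z^\lambda\in\{0,\dots,W\}^N$, such that every bidder has a zero entry in some plan. We realize a table through bundles that conflict unless they belong to the same plan. Blumrosen and Nisan (2010) use a similar device.

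Label the plans by distinct binary strings of length $\beta\ge1$. For each pair $i<j$ and each position $s\le\beta$, create two objects, $(i,j,s,0)$ and $(i,j,s,1)$. Put $(i,j,s,\lambda_s)$ in the bundle $B_i(\lambda)$, and put $(i,j,s,1-\lambda_s)$ in $B_j(\lambda)$. For $i\neq j$, the bundles $B_i(\lambda)$ and $B_j(\lambda')$ are then disjoint exactly when $\lambda=\lambda'$. Define

$$\ell_j(S)=\min\big(\{W\}\cup\{z_j^\lambda:B_j(\lambda)\subseteq S\}\big),\qquad v_j(S)=W-\ell_j(S).\tag{6}$$

These are admissible valuations with $v_j(G)=W$. The objects depend only on the bidders and the set of plans.

**Lemma 3** *The profile (6) has $C(M)=\min_\lambda z^\lambda(M)$. If $\lambda$ is the only plan minimizing $z^\lambda(N)$, and $z^\lambda_j<W$, then every efficient assignment gives $j$ a superset of $B_j(\lambda)$ with loss $z_j^\lambda$.*

**Proof** Given an assignment, choose for each bidder with loss below $W$ a plan attaining his loss in (6). By disjointness, all chosen plans are one plan $\lambda$. If none is chosen, let $\lambda$ be arbitrary. Every bidder $j$ then has loss at least $z_j^\lambda$. Conversely, the assignment $(B_j(\lambda))_j$ has losses at most $z^\lambda$. This proves the formula.

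If the assignment is efficient, its plan must minimize $z^\lambda(N)$, and all losses must equal their entries. The second claim follows. ∎

The groups of bidders are specified by the following data.

**Definition 4** A **ladder** of height $h$ consists of integers $w_i\ge1$, $q_i\ge2$, and $a_{il}\ge1$, for $1\le l\le i\le k$, such that $a_{ii}=w_i$ and

$$\sum_{i=l}^k a_{il}\le h\quad(l\le k),\qquad\quad \frac{a_{i+1,l}}{w_{i+1}q_{i+1}}\ge\frac{a_{il}}{w_i(q_i-1)}\quad(l\le i<k).\tag{7}$$

Its **size** is $\sum_i(q_i+1)$, and its **length** is $\sum_iw_i$.

**Theorem 2** *Suppose a ladder of height $h$ has size at most $n$. Then there is a family of submodular $n$-bidder profiles of height at most $h$, on $O(n^2(n+\log h))$ objects, and a member $v$ of the family with the following property. Every ascending auction that is Vickrey on the family has duration on $v$ at least the length of the ladder.*

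**Proof** Extra bidders can be given zero valuations, so assume the size is $n$. Divide $N$ into consecutive groups $A_1,\dots,A_k$ with $|A_i|=q_i+1$.

*Step 1: Coalition losses.* Define

$$E_i(M)=\Big(w_iq_i-\sum_{l\le i}a_{il}\,|A_l\setminus M|\Big)^+,\qquad K_i=E_1+\dots+E_i,\qquad K_0=0.$$

Each $E_i$ is a non-decreasing convex function of a non-negative additive set function. It is therefore non-decreasing and supermodular. It depends only on the first $i$ groups, and

$$E_i(M)\le w_i\,(|M\cap A_i|-1)^+.\tag{8}$$

By (7), all marginals of $K_i$ are at most $h$. At $N$, the marginal of $K_i$ is $w_i$ for members of $A_i$ and zero for members of later groups. Moreover,

$$E_i(M)\le w_i\ \Longrightarrow\ E_{i+1}(M)=\dots=E_k(M)=0.\tag{9}$$

Indeed, the premise says that $\sum_{l\le i}a_{il}|A_l\setminus M|\ge w_i(q_i-1)$. By (7), this implies $\sum_{l\le i}a_{i+1,l}|A_l\setminus M|\ge w_{i+1}q_{i+1}$. So $E_{i+1}(M)=0$, and the argument repeats.

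Say that a vector $z$ **covers** $K_i$ if $z(Z)\ge K_i(Z)$ for all $Z\subseteq N$. Because marginals are below $W$, it suffices to check sets $Z$ on which $z$ has no entry $W$.

*Step 2: Ordinary plans.* Every plan will belong to a stage $i$ and have two possible vectors. Its *open* vector will cover $K_i$, and its *masked* vector will cover $K_k$.

For each $i$ and each $M\subsetneq N$ there is an ordinary plan of stage $i$. Its open vector is $W$ outside $M$. For $j\in M$ its entry is

$$K_i(M\cap\{1,\dots,j\})-K_i(M\cap\{1,\dots,j-1\}).\tag{10}$$

This is the marginal vector of Shapley (1971). The entries on $M$ sum to $K_i(M)$. By supermodularity, those on any $Z\subseteq M$ sum to at least $K_i(Z)$. So the open vector covers $K_i$.

To mask the plan, replace by $W$ every entry on $A_i$ that equals $w_i$. Let $Z_0$ be the set of bidders whose masked entry is below $W$. The open entries on $M\cap A_i$ are successive increments of $E_i$, starting from the value zero. They consist of some zeros, then at most one number strictly between $0$ and $w_i$, then copies of $w_i$. Hence $E_i(Z_0)<w_i$. By (9), $K_k=K_i$ on all subsets of $Z_0$, so the masked vector covers $K_k$.

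*Step 3: Special plans.* For each $j\in A_i$ and each $r\in\{1,\dots,w_i\}$ there is a special plan $\lambda_{jr}$ of stage $i$. On earlier groups, both of its vectors are given by (10) with $K_{i-1}$ in place of $K_i$ and $M=N$. On later groups both are zero. To define them on $A_i$, fix two further members $j'$ and $j''$ of that group and use Table 3.

| | $j$ | $j'$ | $j''$ | rest of $A_i$ |
|---|---|---|---|---|
| Open | $w_i$ | $r$ | $w_i-r$ | $w_i$ |
| Masked | $r$ | $W$ | $w_i-r$ | $W$ |

*Table 3: Entries of the special plan $\lambda_{jr}$ on $A_i$.*

The entries on earlier groups cover $K_{i-1}$ and sum to $K_{i-1}(N)$. Any $s$ open entries on $A_i$ sum to at least $w_i(s-1)$, and all of them sum to $w_iq_i$. By (8), the open vector covers $K_i$, and its total is $K_i(N)$.

For the masked vector, it suffices to consider sets $Z$ with $Z\cap A_i\subseteq\{j,j''\}$. By (8), $E_i(Z)$ is at most $w_i$, and it is zero unless $Z$ contains both bidders. Their two entries sum to $w_i$. With (9), this shows that the masked vector covers $K_k$.

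The two vectors of a plan of stage $i$ differ only on $A_i$. Where they differ, both entries are at least $w_i$ for an ordinary plan, and both are at least $r$ for $\lambda_{jr}$.

*Step 4: The profiles.* For $j\in A_i$ and $1\le r\le w_i$, form a table by opening $\lambda_{jr}$ and all ordinary plans of stage $i$, and masking every other plan. The ordinary plans for singletons give each bidder a zero entry. Let $v^{jr}$ be the resulting profile. There are at most $k2^n+nh$ plans, which gives the stated number of objects.

All vectors in this table cover $K_i$, and for each $M$ an open plan attains $K_i(M)$. By Lemma 3, $v^{jr}$ has $C=K_i$. It is thus submodular with height at most $h$.

Every plan except $\lambda_{jr}$ has an entry $W$ for some bidder $b$. Its total is therefore at least $W+K_i(N\setminus b)>K_i(N)$. So $\lambda_{jr}$ is the unique best plan, and in it bidder $j$'s loss is $w_i=d_j^*$. We conclude that in $v^{jr}$:

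- **(a)** bidder $j$ receives a superset of $B_j(\lambda_{jr})$ and pays zero;
- **(b)** every bidder $b$ in a group after $A_i$ has $d_b^*=0$.

*Step 5: The slow profile.* Fix $j_0\in A_k$ and let $v=v^{j_0w_k}$. We prove the following statement by induction on $t$.

> If $t=w_1+\dots+w_{i-1}+r$ with $0\le r\le w_i$, then the auction reaches round $t$ on $v$. In that round, concessions are at most $r$ on $A_i$ and are zero on later groups.

The statement holds at $t=0$, and the case $(i,w_i)$ implies the case $(i+1,0)$. So let $r\ge1$ and assume the case $(i,r-1)$. In round $t-1$, the concessions on $A_k$ are below their final value $w_k$. The auction must continue.

Take any $j\in A_i$. The tables of $v$ and $v^{jr}$ can differ in two ways. They can differ on $A_i$, where both entries are at least $r$, or on $A_k$, where both are at least $w_k$. In either case both entries exceed the bidder's current concession. By (6), the losses satisfy the hypothesis of Lemma 1. Hence the auction announces the same prices $p^t$ on both profiles.

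By (b), each bidder in a later group has a bundle with zero loss in $v^{jr}$ and zero price at $p^t$. That bundle also has zero loss in $v$, so his concession stays zero.

By (a) and the monotonicity of prices, some $S\supseteq B_j(\lambda_{jr})$ has $p_j^t(S)=0$. In the table of $v$, bidder $j$'s entry for $\lambda_{jr}$ is $r$. (If that plan is open in $v$, then $r=w_k$.) Hence $c_j^t\le\ell_j(S)\le r$. This holds for every $j\in A_i$, completing the induction.

The case $(k,w_k)$ proves the theorem. ∎

It remains to choose the ladders.

**Theorem 3** *Uniformly over $n\ge2$ and $h\ge1$,*

$$T(n,h)=\Theta\big(h\min\{h,\log n\}\big).$$

*Moreover:*

1. *$T(n,h)=h(h+1)/2$ whenever $n\ge7\,h!$.*
2. *$T(n,h)=(1+o(1))\,h\ln n$ whenever $n\to\infty$ and $h/\ln n\to\infty$.*

**Proof** Theorem 1 gives all the upper bounds.

For part 1, take $k=h$, $w_i=i$, and $a_{il}=1$ for $l<i$. Let $q_h=2$ and $q_i=(i+1)q_{i+1}+1$. Each sum in (7) equals $l+(h-l)=h$. The second condition in (7) reduces to $a_{il}\le w_i$, which holds. Since

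$$i!\,q_i=2\,h!+\sum_{s=i}^{h-1}s!\le3\,h!,$$

the size is at most $3(e-1)\,h!+h\le7\,h!$. The length is $h(h+1)/2$.

For the other claims, fix integers $\kappa\ge2$ and $k,w\ge1$, and put $\rho=1-1/\kappa$. Let

$$w_i=w,\qquad a_{i+1,l}=\lceil\rho\,a_{il}\rceil,\qquad q_k=2,\qquad q_i=\lceil q_{i+1}/\rho\rceil+1.$$

The second condition in (7) holds by construction. The sum $\sigma=\sum_{i\ge l}a_{il}$ satisfies $\sigma\le w+\rho\sigma+k$, so $\sigma\le\kappa(w+k)$.

Also $q_i+2\kappa\le(q_{i+1}+2\kappa)/\rho$, which gives $q_i+1\le3\kappa\rho^{\,i-k}$. The size is therefore at most $3\kappa^2\rho^{1-k}$. By Theorem 2,

$$T(n,h)\ge kw\qquad\text{if }\ \kappa(w+k)\le h\ \text{ and }\ 3\kappa^2\rho^{1-k}\le n.\tag{11}$$

If $h\ge4$ and $n\ge12$, use $\kappa=2$, $w=\lfloor h/4\rfloor$, and $k=\min\{w,\lfloor\log_2(n/6)\rfloor\}$. This gives the stated order of growth. If $h<4$ or $n<12$, inequality (3) gives it.

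For part 2, let $\kappa\to\infty$ so slowly that $\ln\kappa=o(\ln n)$ and $\kappa^2\ln n=o(h)$. Take

$$k=\big\lfloor(\kappa-1)\ln\big(n/(3\kappa^2)\big)\big\rfloor,\qquad w=\lfloor h/\kappa\rfloor-k.$$

Since $1/\rho\le e^{1/(\kappa-1)}$, both conditions in (11) hold. Finally $k=(1-o(1))\,\kappa\ln n$ and $w=(1-o(1))\,h/\kappa$. ∎

### 4.2 Gross Substitutes

The valuations in Theorem 2 involve complementary objects. For auctions with unit increments, such as the PD and Parallel Auctions, delay arises with much simpler valuations. We use only unit-demand bidders and bidders with decreasing marginal values for copies of one good. Both kinds satisfy gross substitutes.

**Theorem 4** *In each case below there is a set of objects with the following property. Every auction with unit increments that is Vickrey on the $n$-bidder gross substitutes profiles of height at most $h$ has, on one of those profiles, duration at least*

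1. *$h(h+1)/2$, if $n\ge3\,h!$;*
2. *$\frac h6\lfloor\log_4n\rfloor$, if $n\ge4$ and $h\ge2\sqrt n$;*
3. *$kh/4$, if $k$ is a positive integer with $2k\le h$ and $2k^k\le n$.*

The Parallel Auction is thus exactly optimal in this class in case 1, and optimal up to a constant in case 2. Case 3 and the single-object bound (3) show that it is always within a factor $O(\log\log n)$ of optimal in this class.

**Proof** Take positive integers $\tau_i,u_i,m_i$ and integers $0\le b_i<u_i$, for $i\le k$, such that

$$u_{i+1}m_{i+1}=(u_i-b_i)\,m_i\qquad(i<k).\tag{12}$$

Put $\theta_0=0$, $\theta_i=\tau_1+\dots+\tau_i$, and $w_i=(b_i+1)\tau_i$.

There are $u_im_i$ copies of good $i$. A *crowd* of $u_1m_1$ unit-demand bidders values a copy of good $i$ at $\theta_k-\theta_{i-1}$. A group $A_i$ of $m_i$ bidders wants only good $i$, up to $u_i$ copies each.

A *soft* member of $A_i$ values each of these copies at $\tau_i$. A *firm* member values the first $u_i-b_i$ at $\theta_k$ each, and the rest at $\tau_i$ each. On any bundle, the soft and firm losses are equal or are both at least $w_i$. In the profile $v^i$, group $A_i$ is soft and all other groups are firm.

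In $v^i$, price good $l$ at $(\theta_i-\theta_{l-1})^+$. Give each member of $A_l$ exactly $u_l-b_l$ copies if $l<i$, none if $l=i$, and $u_l$ if $l>i$. By (12), exactly $u_1m_1$ copies remain, all of goods $l\le i$. Give one to each crowd member. Everyone receives a demanded bundle and all objects are sold, so this is a Walrasian equilibrium.

A bidder's Walrasian payoff is at most his VCG payoff. This is because $V(N\setminus j)$ is at most the total price of $G$ plus the other bidders' Walrasian payoffs. It follows that in $v^i$ all groups after $A_i$ have $d_j^*=0$. It also follows that every $v^i$ has height at most

$$\max\Big\{\theta_k,\ \max_l\big[u_l\tau_l+(u_l-b_l)(\theta_k-\theta_l)\big]\Big\}.\tag{13}$$

In $v^k$, members of $A_k$ get nothing in an efficient assignment. They therefore have $d_j^*=u_k\tau_k\ge w_k$.

Suppose (13) is at most $h$. We claim that the statement in Step 5 of Theorem 2 holds for $v^k$. Assume the case $(i,r-1)$. The auction continues, because concessions on $A_k$ are below $w_k$. By Lemma 1, its next prices are the same as on $v^i$. So the groups after $A_i$ keep zero concessions. Concessions on $A_i$ rise by at most one, because no price rises by more. This proves the case $(i,r)$.

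Hence the duration on $v^k$ is at least $\sum_iw_i$. Each of the following choices satisfies (12).

1. Let $k=h$, $\tau_i=1$, $u_i=i$, $b_i=i-1$, and $m_i=h!/i!$. Then (13) equals $h$, there are fewer than $e\cdot h!$ bidders, and $w_i=i$.
2. Let $k=\lfloor\log_4n\rfloor$ and $\tau=\lfloor h/(3\cdot2^{k-1})\rfloor\ge1$. Take $\tau_i=\tau2^{k-i}$, $u_i=2^i$, $b_i=2^{i-1}$, and $m_i=4^{k-i}$. Since $\theta_k-\theta_l<\tau_l$, the bound (13) is at most $3\tau2^{k-1}\le h$. There are fewer than $4^k$ bidders, and $w_i>\tau2^{k-1}\ge h/6$.
3. Let $\tau_i=\tau=\lfloor h/(2k)\rfloor$, $u_i=k$, $b_i=k-1$, and $m_i=k^{k-i}$. Then (13) is at most $2k\tau\le h$, there are at most $2k^k$ bidders, and $w_i=k\tau\ge h/4$.

Adding bidders with zero valuations completes the proof. ∎

## 5 Discounts and Intra-Round Bids

We now give two ways to remove the delay by relaxing Definition 1.

The first is to allow final discounts, as Mishra and Parkes (2007) do. In the notation of Section 3, raise $d_j$ in every round for each bidder who does not demand $\emptyset$. On a submodular profile of height at most $h$, we have $d\ge d^*$ after $h$ adjustments. By (5) the auctioneer then knows $C$. She can choose an efficient assignment and give bidder $j$ a discount of $d_j-d_j^*$.

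The second way keeps payments equal to final prices. It adapts the intra-round bids of Ausubel and Cramton (2004). The auctioneer may raise $d_j$ by several units at once, and the bidder states where, within that increment, each new bundle enters his demand set.

Formally, an **auction with intra-round bids** names integer vectors $0=d^0\le d^1\le\cdots$. In round $t$, bidder $j$ reports every $S$ with $\ell_j(S)\le d_j^t$, together with its loss. Prices are $(d_j^t-\ell_j(S))^+$, and the auction stops as in Definition 1.

Long increments are useful only if the auctioneer can be sure that they do not overshoot. We show that submodularity and integrality let her infer enough.

**Theorem 5** *Some auction with intra-round bids is Vickrey on all submodular profiles and has duration at most $h$ on those of height at most $h$. No such auction has a smaller worst-case duration.*

**Proof** Lemma 1 and the proof of (3) remain valid for these reports, which gives the lower bound.

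For the upper bound, let $d_j^{t+1}$ be the least value of $d_j^*$ over all submodular profiles consistent with the reports through round $t$. These vectors are non-decreasing and never exceed the true $d^*$. Stop when all consistent profiles have $d^*=d^t$, and assign as in Step 4 of the Parallel Auction.

Let primes refer to a submodular profile consistent with the reports at state $d$. It has the same $F_x$ as the true profile for all $x\le d+\mathbf 1$. Hence

$$C'(M)\ge F_{d+\mathbf 1}(M),\qquad\text{and}\qquad C'(M)=C(M)\ \text{ if }g_d(M)=0.\tag{14}$$

For the equality, the first inequality gives $C'(M)\ge C(M)$. In the other direction, an optimal assignment for $M$ has losses at most $\partial_j(M)\le d_j$, so all of them have been reported.

We prove the following by induction on $t$.

> $(\ast_t)$ If every proper subset of $M$ has level at most $t$, then $d_j^t\ge\partial_j(M)-(L(M)-t)^+$ for all $j\in M$.

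The case $t=0$ is immediate. Let $t\ge1$ and $d=d^{t-1}$. Fix a submodular profile consistent through round $t-1$. Write $\Delta=C'-C$ and $\varepsilon(M)=(L(M)-t)^+$. Since $\partial'_j(N)\ge\partial'_j(M)$, it suffices to prove, for $M$ as in $(\ast_t)$ and $j\in M$, that

$$\partial'_j(M)-\partial_j(M)=\Delta(M)-\Delta(M\setminus j)\ge-\varepsilon(M).\tag{15}$$

The induction hypothesis yields two facts.

- **(a)** If $L(M)\le t-1$, then $g_d(M)=0$ and $\Delta(M)=0$.
- **(b)** If all proper subsets of $M$ have level at most $t-1$, then $\Delta(M)\ge-\varepsilon(M)$.

Fact (a) follows from (5) and (14). For (b), take a losing set for $(d+\mathbf 1,M)$. If it is empty, then $F_{d+\mathbf 1}(M)=C(M)$. If it contains some $j$, then (a) and $(\ast_{t-1})$ give

$$F_{d+\mathbf 1}(M)\ge F_d(M\setminus j)+d_j+1=C(M\setminus j)+d_j+1\ge C(M)-\varepsilon(M).$$

In either case (14) proves (b).

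*Case 1: $L(M)\le t$.* Suppose $M$ is a minimal coalition of level at most $t$ that violates (15). Call $j\in M$ bad if $\Delta(M)<\Delta(M\setminus j)$. For a bad $j$ and any $i\in M\setminus j$,

$$\partial_j(M)>\partial'_j(M)\ge\partial'_j(M\setminus i)\ge\partial_j(M\setminus i).$$

By (2), $\partial_i(M\setminus j)<\partial_i(M)\le t$. So $L(M\setminus j)\le t-1$ for every bad $j$.

Some bidder is bad, so (a) gives $\Delta(M)<0$. By minimality, $\Delta$ is non-decreasing, and hence non-negative, on the proper subsets of $M$. Thus every member of $M$ is bad. All proper subsets then have level at most $t-1$, and (b) gives $\Delta(M)\ge0$, a contradiction.

*Case 2: $L(M)>t$.* Write $\varepsilon=L(M)-t$. Case 1 applies to all proper subsets of $M$, so $\Delta$ is non-negative on them.

We first show that $\Delta(M)\ge-\varepsilon$. If (b) does not apply, then $\partial_i(M\setminus j)=t$ for some distinct $i,j\in M$. In that event

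$$\partial'_i(M)\ge\partial'_i(M\setminus j)\ge t\ge\partial_i(M)-\varepsilon,$$

and so $\Delta(M)\ge\Delta(M\setminus i)-\varepsilon\ge-\varepsilon$.

Now take any $j\in M$. If $L(M\setminus j)\le t-1$, then (15) follows from (a). Otherwise $\partial_i(M\setminus j)=t$ for some $i$. By Case 1 and (2),

$$\partial'_j(M)\ge\partial'_j(M\setminus i)\ge\partial_j(M\setminus i)=\partial_j(M)-(\partial_i(M)-t)\ge\partial_j(M)-\varepsilon.$$

This proves $(\ast_t)$.

If the auction has not stopped before round $h$, then $(\ast_h)$ with $M=N$ gives $d^h=d^*$. By (5) and (14), every consistent profile then has $C'=C$, and the auction stops. As in Theorem 1, the outcome is the VCG outcome. ∎

## 6 Conclusion

On submodular profiles, the worst-case duration of the PD auction can be cut from $(n-1)h$ to order $h\min\{h,\log n\}$ without changing its messages, its increments, or its final prices. No ascending Vickrey auction does better in order of growth, and in two regimes even the constant is optimal. The speed of the English auction is recovered if one allows final discounts, or large increments together with intra-round bids.

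We have counted rounds only. We make no claim that the auctioneer's computations in Theorems 1 and 5 are efficient. Two questions remain open. One is the leading constant of $T(n,h)$ when $\ln n$ is comparable to $h$. The other is whether, under gross substitutes, large increments alone allow a duration of $O(h)$.
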